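# Dimension reduction with a bounded number of moments in piecewise polynomial regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The $\mathrm{cov}_k$ method summarizes a regression by the covariances between the predictors and the first $k$ powers of the response. For a continuous response its connection with sliced inverse regression is a limit in $k$, which can fail when the response is unbounded. We replace the limit by a finite order for piecewise polynomial regressions. In these the response and the predictors are polynomials of degree at most $q$ in $d$ latent variables on each of $J$ algebraic pieces, and the latent density on each piece is a polynomial times the exponential of a polynomial. The covariance subspace then equals the inverse mean subspace for $k\ge\{J(2q)^d\}^C$, where $C$ is an absolute constant. The predictors need not be normal, and the law of the response need not be determined by its moments. For $d\ge2$ and $q\ge16d^2$ the bound is optimal apart from the value of $C$. When the conditional laws of the response are of this type, the same order makes the central $k$th-moment subspace equal to the central subspace.

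*Keywords*: Central subspaces; Covariance subspaces; Moment problem; Period integrals; Sliced inverse regression

## 1. Introduction

A dimension reduction method that uses moments of the response $Y$ must stop at some order, and it is natural to ask how much is lost by stopping. Yin and Cook (2002) introduced the subspace $\mathcal S^{(k)}_{\rm cov}$ spanned by $E(Y\mathbf Z),\dots,E(Y^k\mathbf Z)$, where $\mathbf Z$ is the standardized predictor. They compared it with the inverse mean subspace $\mathcal S_{E(\mathbf Z|Y)}$, the target of sliced inverse regression (SIR; Li, 1991). Their proposition 4 says that the two agree at order $k$ when $Y$ takes $k+1$ values, and in the limit $k\to\infty$ when $Y$ and $E(\mathbf Z|Y)$ are continuous.

The second statement does not say how large $k$ must be, and for an unbounded response it needs a further condition. In this paper we give an order at which equality is exact for a class that contains regressions built from splines, trees and rectified linear networks, with discrete, censored or continuous responses and with normal or non-normal predictors. For $J$ pieces of degree $q$ in $d$ latent variables,

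$$\mathcal S^{(k)}_{\rm cov}=\mathcal S_{E(\mathbf Z|Y)}\qquad\text{for all }k\ge\{J(2q)^d\}^C .$$

The order does not depend on the coefficients of the model. Under the usual linearity condition only the indices need be piecewise polynomial, so the number of predictors does not enter either.

Earlier work is reviewed in Section 2, and the class of distributions is defined in Section 3. Section 4 contains the main result and a matching lower bound. Section 5 treats the central $k$th-moment subspace, and Section 6 discusses limitations. Proofs are collected in Appendix A.

Throughout, $Y$ is a scalar with all moments finite, and $\mathbf Z$ is a $p\times1$ vector with mean 0 and identity covariance matrix.

## 2. The covariance subspace

### 2.1. Definitions

The span of a matrix $\boldsymbol\eta$ is a *dimension reduction subspace* (DRS) if $Y\perp\!\!\!\perp\mathbf X\,|\,\boldsymbol\eta^{\rm T}\mathbf X$. It is a *$k$th-moment DRS* if $E(Y^j|\mathbf X)$ is a function of $\boldsymbol\eta^{\rm T}\mathbf X$ for $j\le k$. The smallest such subspaces, when they exist, are the central subspace $\mathcal S_{Y|\mathbf X}$ and the central $k$th-moment subspace $\mathcal S^{(k)}_{Y|\mathbf X}$.

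The span of a random vector is the smallest subspace that contains it almost surely, and $\mathcal S_{E(\mathbf Z|Y)}$ is the span of $E(\mathbf Z|Y)$. It always contains $\mathcal S^{(k)}_{\rm cov}$.

### 2.2. Known results

If the polynomials are dense in $L^2$ of the law of $Y$, then $\mathcal S^{(k)}_{\rm cov}$ reaches $\mathcal S_{E(\mathbf Z|Y)}$ at some unspecified $k$. Density arguments of this kind were developed by Yin and Li (2011) and by Portier and Delyon (2011). They do not cover even the cube of a normal variable, whose law is not determined by its moments (Berg, 1988).

Several results give an order that is uniform over a family.

- Lee *et al.* (2024) treated one normal index and a polynomial link. They showed that some power of the link, of order bounded in terms of its degree, has a non-zero first or second Hermite coefficient.
- Belkin and Sinha (2010) used Hilbert's basis theorem to obtain a uniform order for polynomial families that are determined by their moments. That argument gives no bound on the order.
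- Explicit bounds are known on an interval. Sarig and Yomdin (2008) counted sign changes of piecewise algebraic functions. Batenkov and Binyamini (2015) showed that, for polynomials $P$ and $h$, the first non-zero integral $\int_a^bP^kh$ has $k\le2+\deg h+3(\deg P-1)^2$.

The last result is the closest to ours. We have found no earlier bound of this kind for integrals in several variables.

#### 2.2.1. Example 1

Some condition is needed in the continuous case. Let $\phi$ be the standard normal density and give $(Y,Z)$ the density

$$\tfrac1{24}\exp(-y^{1/4})\,\phi(z)\,\{1+\sin(y^{1/4})\tanh z\},\qquad y>0 .$$

Stieltjes (1894) observed that $\int_0^\infty y^k\exp(-y^{1/4})\sin(y^{1/4})\,dy=0$ for $k=0,1,\dots$. Hence $Z$ is standard normal and every $E(Y^k|Z)$ is constant, so $\mathcal S^{(k)}_{\rm cov}=\mathcal S^{(k)}_{Y|Z}=\{0\}$ for all $k$. Yet $E(Z|Y)=E(Z\tanh Z)\sin(Y^{1/4})$ is continuous and not zero. Thus proposition 4(b) of Yin and Cook (2002), which they derived from the case of compact support, does not extend to all unbounded responses.

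## 3. Piecewise polynomial distributions

*Definition 1.* A *piece* of degree $q$ in $\mathbb R^d$ is a triple $(D,h,Q)$ with the following properties.

(a) $D$ is a union of connected components of $\{g\ne0\}$ for a non-zero polynomial $g$.

(b) $g$, $h$ and $Q$ are real polynomials of degree at most $q$.

(c) $D\cap\{Q<r\}$ is bounded for every $r$.

A random vector $\mathbf W$ has *type* $(J,q,d)$ if there are $J$ such pieces, with $h_j\ge0$ on $D_j$, and polynomial maps $\Psi_j$ of degree at most $q$, such that for all bounded measurable $f$

$$E\{f(\mathbf W)\}=\sum_{j=1}^J\int_{D_j}f\{\Psi_j(u)\}\,h_j(u)\,e^{-Q_j(u)}\,du .$$

Pieces may overlap, so mixtures are included. A region defined by polynomial inequalities satisfies condition (a), up to a null set, with $g$ the product of the polynomials. The definition covers normal mixtures, truncated normal laws, Laplace laws, gamma laws with integer shape and uniform laws on balls and polytopes. It also covers their images under spline maps, censoring and grouping.

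Our results rest on the following statement about signed measures.

*Proposition 1.* There is an absolute constant $C_0$ with the following property. Let $(D_j,h_j,Q_j)$, $j\le J$, be pieces of degree $q$ in $\mathbb R^d$, with $h_j$ of arbitrary sign, and let $P_j$ be real polynomials of degree at most $q$. Define a signed measure on $\mathbb R$ by

$$\mu(A)=\sum_{j=1}^J\int_{D_j\cap P_j^{-1}(A)}h_j\,e^{-Q_j}\,du .$$

If $\int y^k\,d\mu=0$ for $0\le k\le\{J(2q)^d\}^{C_0}$, then $\mu=0$.

We write $C=2C_0$ and $N(J,q,d)=\{J(2q)^d\}^C$.

Like Batenkov and Binyamini (2015), we bound the order of vanishing of the Cauchy transform of $\mu$ by counting the zeros of a Wronskian. There are two new difficulties. First, the order and degree of a differential equation do not by themselves bound the number of vanishing moments (Batenkov and Binyamini, 2013), so we need quantitative growth estimates for all the complex branches of the integrals. Second, a measure with unbounded support can have all its moments zero, as in example 1, and this must be excluded by a separate argument.

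## 4. Connection between $\mathcal S^{(k)}_{\rm cov}$ and $\mathcal S_{E(\mathbf Z|Y)}$

### 4.1. A sufficient order

*Proposition 2.* Let $\boldsymbol\gamma$ have orthonormal columns, with $Y_0\perp\!\!\!\perp\mathbf Z\,|\,\boldsymbol\gamma^{\rm T}\mathbf Z$ and $E(\mathbf Z|\boldsymbol\gamma^{\rm T}\mathbf Z)=\boldsymbol\gamma\boldsymbol\gamma^{\rm T}\mathbf Z$. Assume that $(Y_0,\boldsymbol\gamma^{\rm T}\mathbf Z)$ has type $(J,q,d)$. Let $Y=Y_0+e$, where $e$ is independent of $(Y_0,\mathbf Z)$ and has all moments finite.

(a) If $k\ge N(J,q,d)$, then $\mathcal S^{(k)}_{\rm cov}=\mathcal S_{E(\mathbf Z|Y)}$.

(b) Let $\mathbf H$ be a vector of polynomials of degree at most $l$ in $\boldsymbol\gamma^{\rm T}\mathbf Z$, with $E(\mathbf H)=0$. If $k\ge N(J,lq,d)$, then $E(Y\mathbf H),\dots,E(Y^k\mathbf H)$ span the same subspace as $E(\mathbf H|Y)$.

The choice $\boldsymbol\gamma=I$ meets the first two conditions automatically, so no linearity condition is needed when $(Y_0,\mathbf Z)$ itself has type $(J,q,d)$. The law of $e$ is otherwise arbitrary, and $e=0$ is allowed. Part (b) with $l=2$ gives the corresponding result for the inverse second moments that underlie sliced average variance estimation (Cook and Weisberg, 1991).

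#### 4.1.1. Example 2

Let $\mathbf Z$ be normal and $Y=m(\boldsymbol\gamma^{\rm T}\mathbf Z)+e$, where $\boldsymbol\gamma$ has $d$ columns and $m$ is a rectified linear network with one hidden layer of $n$ units. Then $m$ is affine on each of at most $(n+1)^d$ polyhedra, and we may take $q=\max(n,2)$. The first $(2n)^{O(d)}$ powers of $Y$ therefore recover the inverse mean subspace, whatever the weights and the value of $p$.

### 4.2. A necessary order

Let $k^*(J,q,d)$ be the least $k$ such that $\mathcal S^{(k)}_{\rm cov}=\mathcal S_{E(\mathbf Z|Y)}$ whenever $(Y,\mathbf Z)$ has type $(J,q,d)$.

*Proposition 3.* For $d\ge2$ and $q\ge4$,

$$k^*(J,q,d)\ge\max\left\{J-1,\ \binom{\lfloor q/2\rfloor+d-3}{d-1}\right\}.$$

The second term is a lower bound already for polynomial functions of a normal predictor. If $q\ge16d^2$, then

$$\max(J-1,\ q^{d/4})\le k^*(J,q,d)\le\{J(2q)^d\}^C .$$

In this range $\log k^*$ lies between two absolute multiples of $\log J+d\log q$.

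## 5. Connection between $\mathcal S^{(k)}_{Y|\mathbf X}$ and $\mathcal S_{Y|\mathbf X}$

Yin and Cook (2002) also described the central subspace as the limit of the central $k$th-moment subspaces. Example 1 shows that this too can fail. The next result gives a finite order under an assumption on the conditional laws alone.

*Proposition 4.* Let $\mathbf X$ have any distribution. Suppose that, for almost every $\mathbf x$, the law of $Y$ given $\mathbf X=\mathbf x$ has type $(J,q,d)$. If $k\ge N(J,q,d)$, then every $k$th-moment DRS is a DRS. In particular $\mathcal S^{(k)}_{Y|\mathbf X}$ exists if and only if $\mathcal S_{Y|\mathbf X}$ exists, and then the two are equal.

The pieces and their coefficients may depend on $\mathbf x$ in any way, so no smoothness of the regression function is required.

## 6. Discussion

### 6.1. Assumptions

The joint structure matters, and not just the law of the response. In example 1 the response is the fourth power of a gamma variable and the predictor is normal, so both margins satisfy definition 1. Links such as the exponential function are outside our class. Proposition 2(a) also leaves SIR's insensitivity to symmetric dependence in place, because it identifies $\mathcal S^{(k)}_{\rm cov}$ with the inverse mean subspace and not with the central subspace.

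### 6.2. Size of the order

We have not computed $C$. It involves the constants of quantifier elimination and is certainly far from optimal. The results are population statements about the worst case, and they give no lower bound on the singular values of the kernel matrix. A small $k$ may well be enough in a particular regression.

## Appendix A: Justifications

### A.1. Preliminaries

The letter $K$ denotes positive constants that may depend on the given polynomials and families, but not on the point at which an estimate is made. The constants implied in $(2q)^{O(d)}$ and $m^{O(1)}$ are absolute. We use Sard's theorem and triangulation for semialgebraic sets, and the following facts.

(F1) A continuous semialgebraic map is semialgebraically trivial, compatibly with finitely many given semialgebraic subsets, over each set of a finite semialgebraic partition of its target. A semialgebraic function of one variable grows at most polynomially (Bochnak *et al.* (1998), chapters 2 and 9).

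(F2) Members of a semialgebraic family that have dimension at most $d$ and lie in a ball of radius $R$ have $d$-volume at most $KR^d$ (Yomdin and Comte (2004), chapter 5).

(F3) Consider a formula with five free variables, two quantifier blocks of sizes 1 and $O(d)$, and a bounded number of polynomials of degree $O(q)$. It is equivalent to a quantifier-free formula with $(2q)^{O(d)}$ polynomials of degree $(2q)^{O(d)}$ (Basu *et al.* (2006), theorem 14.16).

(F4) An algebraic family over $\mathbb C^2$ of pairs, each a smooth variety with a hypersurface, is topologically locally trivial outside an algebraic curve. Outside such a curve, the integrals of a regular fibrewise form of top degree over continuously varying relative cycles are holomorphic (Verdier, 1976; Deligne, 1970). We call these integrals *periods*.

(F5) For a non-zero polynomial $f$ of bounded degree, the mean of $\log|f|$ over the real unit ball is at least the logarithm of the largest modulus of its coefficients, minus a constant. This follows from the Remez inequality of Brudnyi and Ganzburg (1973).

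By (F1), on a piece $Q$ is bounded below and $|u|$ is bounded by a power of $2+|Q|$. Thus $|\mu|$ has all moments finite.

Write $\zeta=(r,w)\in\mathbb C^2$. For a non-zero polynomial $\Delta$ put

$$B=\{\Delta\neq0\},\qquad\Lambda(\zeta)=(1+|\zeta|)^{1+\deg\Delta}/|\Delta(\zeta)| .$$

A *system of size $m$* consists of such a $\Delta$, of degree at most $m$, and spaces $\mathcal L_\zeta$, $\zeta\in B$, of holomorphic germs, of dimension at most $m$, satisfying two conditions.

(i) Every germ continues analytically along every path in $B$ and remains in $\mathcal L$.

(ii) If $s\mapsto\zeta_s\in B$ is a continuous semialgebraic map and $F_s\in\mathcal L_{\zeta_s}$ is a continuous choice of germs, then $|F_s(\zeta_s)|\le K\Lambda(\zeta_s)^m$.

This is a quantitative version of the class of Nilsson (1965). On the ball about $\zeta$ of radius $1/\{K\Lambda(\zeta)\}\le1$, the polynomial $\Delta$ has no zero and $\Lambda$ changes by a bounded factor. Applying (ii) to these balls and using Cauchy's inequality gives

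$$|\partial_w^jF_s(\zeta_s)|\le K\Lambda(\zeta_s)^{m+j}.\tag{1}$$

A sum of systems, taken with the product of their polynomials, is a system whose size is at most the sum of the sizes. Also, $\mathcal L+\mathcal L\log(r-c)$ is a system of size at most $2m+1$, with polynomial $(r-c)\Delta$. In both cases (ii) is checked by partitioning the parameter set into finitely many contractible cells, on which $\arg(r-c)$ is bounded.

### A.2. Two families of integrals

Fix a piece $(D,h,Q)$ and a polynomial $P$ of degree at most $q$. For $\operatorname{Im}w>0$ define

$$G(r,w)=\int_{D\cap\{Q<r\}}\frac{h\,du}{w-P},\qquad F(r,w)=\int_{D\cap\{Q<c\}}\left(\frac1{r-Q}-\frac1{r-c}\right)\frac{h\,du}{w-P}.$$

In $G$ the variable $r$ is real and exceeds a large constant $c_0$. In $F$ the number $c$ is large and fixed, and $r$ is complex and outside a compact real interval containing $c$ and the relevant values of $Q$.

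*Lemma 1.* For each of $G$ and $F$ there is a system of size $(2q)^{O(d)}$ such that, near every point of its domain where $\Delta\ne0$, the function is the restriction of a germ of the system.

Both functions have the form $\int_{D_r}(H/S)\,du$. Here $D_r$ is a bounded union of components of $\{\Phi\ne0\}$, with $\Phi=g(r-Q)$ for $G$ and $\Phi=g(c-Q)$ for $F$. The polynomials $\Phi$, $H(u)$ and $S(u,\zeta)$ have degree at most $3q$.

#### A.2.1. Differential equations

We use the dimension count of Lipshitz (1988), handling the boundary by a complex power as in Oaku (2013). Put $M=(d+3)(9q)^{d+2}$ and $U_\lambda=1_{D_r}|\Phi|^\lambda H/S$. This function is $M$ times continuously differentiable when $\operatorname{Re}\lambda>M$.

Consider the $\binom{M+d+3}{d+3}$ functions $r^aw^b\partial_u^\beta\partial_w^jU_\lambda$ with $a+b+|\beta|+j\le M$. Each equals $1_{D_r}|\Phi|^\lambda\Phi^{-M}S^{-M-1}$ times a polynomial in $(u,r,w)$ of degree at most $8qM$ with coefficients in $\mathbb C[\lambda]$. Since

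$$\binom{8qM+d+2}{d+2}\le\frac{(9qM)^{d+2}}{(d+2)!}=\frac{M^{d+3}}{(d+3)!}<\binom{M+d+3}{d+3},$$

there is a non-trivial relation $\sum_\beta\partial_u^\beta L_\beta(\lambda,r,w,\partial_w)U_\lambda=0$, polynomial in $\lambda$.

Choose $\beta$ with $L_\beta\ne0$ and $|\beta|$ minimal, multiply by $u^\beta$ and integrate by parts. This gives $L_\beta\int U_\lambda\,du=0$. As an identity of distributions in $(r,w)$, it extends by analyticity to $\operatorname{Re}\lambda>0$. Divide $L_\beta$ by the largest possible power of $\lambda$ and let $\lambda\downarrow0$. We obtain a non-zero operator in $\partial_w$, with order and coefficient degrees at most $M$, that annihilates the integral. The same argument gives such an operator in $\partial_r$.

Let $\Delta$ be the product of the two leading coefficients. For a holomorphic solution of both equations, the derivatives $\partial_r^a\partial_w^b$ with $a$ and $b$ below the respective orders satisfy a closed first-order linear system with coefficients in $\mathbb C[r,w,1/\Delta]$. The solutions therefore continue along all paths in $B$ and form a space of dimension at most $M^2$.

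#### A.2.2. Identification with periods

Let

$$\mathcal X_\zeta=\{(u,y)\in\mathbb C^{d+1}:yS(u,\zeta)=1\},\qquad\mathcal Y_\zeta=\mathcal X_\zeta\cap\{\Phi=0\}.$$

The variety $\mathcal X_\zeta$ is smooth. Let $B_1\subset B$ be the complement of a curve as in (F4). No bound on the degree of this curve is needed.

The set $D_r$, lifted by $y=1/S$, is a relative cycle of $(\mathcal X_\zeta,\mathcal Y_\zeta)$. It varies continuously with $\zeta$; for $G$ this follows from (F1) when $c_0$ is large. At points of $B_1$ our integral therefore agrees locally with a period of $Hy\,du$, and this period satisfies both differential equations.

Let $\mathcal L$ be the span of all continuations of these germs. It satisfies (i). Over $B_1$ all its germs are periods, because paths in $B$ can be moved off a curve.

Increase $c_0$ so that the excluded curve contains no line on which $r$ is a real constant greater than $c_0$. The curve then meets the domain of the integral in real codimension at least 2, so it does not locally disconnect that domain. By continuity, the integral agrees with a single germ of $\mathcal L$ near every point of its domain in $B$. It remains to prove (ii).

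#### A.2.3. A ball that carries the homology

On $\mathcal X_\zeta$ put $\rho=|(u,y)|^2$ and $\sigma=|\Phi|^2$. Let $\mathcal C(\zeta)$ consist of the critical values of $\rho$ on $\mathcal X_\zeta$, together with the finite limits, along sequences $\varepsilon\downarrow0$, of critical values of $\rho$ on $\{\sigma=\varepsilon\}$.

All small $\varepsilon>0$ are regular values of $\sigma$, and for each of them $\rho$ has finitely many critical values on $\{\sigma=\varepsilon\}$. The pairs formed by $\varepsilon$ and such a value make up a semialgebraic set of dimension at most 1, whose frontier is finite. Hence $\mathcal C(\zeta)$ is finite.

The statement $v\in\mathcal C(\zeta)$ says that for every $\eta>0$ there are a point of $\mathcal X_\zeta$ and real numbers $\kappa_1,\kappa_2,\kappa_3$ such that $|\rho-v|<\eta$,

$$\nabla\rho=\kappa_1\nabla\operatorname{Re}(yS)+\kappa_2\nabla\operatorname{Im}(yS)+\kappa_3\nabla\sigma,$$

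and either $\kappa_3=0$ or $0<\sigma<\eta$. After the equations are combined into sums of squares, (F3) applies. The set of these $(\zeta,v)$ has empty interior in $\mathbb R^5$. It therefore lies in the zero set of a non-zero real polynomial of degree $E=(2q)^{O(d)}$, namely the product of the non-zero polynomials supplied by (F3).

Let $\Pi(\zeta)$ be the leading coefficient of this polynomial in $v$. Where $\Pi\ne0$, put

$$R(\zeta)=K(1+|\zeta|)^E/|\Pi(\zeta)| .$$

For $K$ large, $R\ge1$ and $R^2$ exceeds every element of $\mathcal C(\zeta)$.

Take $R'>R$ and then $\varepsilon$ small. The function $\rho$ has no critical value in $[R^2,R'^2]$, either on $\mathcal X_\zeta$ or on $\{\sigma=\varepsilon\}$. By Morse theory, enlarging the ball from radius $R$ to radius $R'$ is a homotopy equivalence on its intersections with $\mathcal X_\zeta$ and with $\{\sigma\le\varepsilon\}$. In either ball, the inclusion of $\mathcal Y_\zeta$ in $\{\sigma\le\varepsilon\}$ is a homotopy equivalence for small $\varepsilon$, by (F1). The five lemma, followed by $R'\to\infty$, shows that all the homology of $(\mathcal X_\zeta,\mathcal Y_\zeta)$ is carried by the ball of radius $R(\zeta)$.

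#### A.2.4. Growth

Apply (F1) to these truncated pairs over $B_1\cap\{\Pi\ne0\}$, and triangulate the model fibres. Over each of finitely many semialgebraic sets we obtain continuous semialgebraic families of relative cycles that span the homology. By (F2), their periods are at most $KR^{d+3q+1}$.

Let $(\zeta_s,F_s)$ be as in (ii). The preimages of these sets have finitely many connected components. On each component $F_s$ is a constant linear combination of the periods just described. Hence

$$|F_s(\zeta_s)|\le KR(\zeta_s)^{d+3q+1}\qquad\text{if }\zeta_s\in B_1\text{ and }\Pi(\zeta_s)\ne0.\tag{2}$$

Apply inequality (2) to the larger family formed by the balls about $\zeta_s$ of radius $\delta_s=1/\{K\Lambda(\zeta_s)\}$. It then holds almost everywhere on each ball.

The terms of highest degree of $\Pi$ are unchanged by translation. By (F5), the mean of $\log|\Pi|$ on the ball is therefore at least $E\log\delta_s-K$. Since $\log|F_s|$ is subharmonic and $1+|\zeta|\le K\Lambda$,

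$$\log|F_s(\zeta_s)|\le K+2E(d+3q+1)\log\Lambda(\zeta_s).$$

This proves (ii) and lemma 1. ∎

### A.3. A determinant count

Let $\mathcal L$ be a system of size $m\ge2$ and dimension $n$. Let $r_1(w),\dots,r_\nu(w)$ be the distinct roots of $\Delta(\cdot,w)$. Let $\Theta$ be the set of zeros of the leading coefficient of $\Delta$ in $r$ and of the discriminant of its square-free part. Then $|\Theta|\le m^{O(1)}$.

For $w\notin\Theta$, let $\mathcal V_w$ be the first homology of $\mathbb C\setminus\{r_i(w)\}$ relative to a far right half-plane, with coefficients in $\mathcal L$. This is the rapid decay homology of Bloch and Esnault (2004). Its elements are sums of paths, each carrying a branch $F$ of $\mathcal L$, with their ends prolonged to $+\infty$.

The pair is homotopy equivalent to a wedge of $\nu$ circles with its base point. A basis is therefore given by $\nu$ loops, each carrying $n$ independent branches. The spaces $\mathcal V_w$ form a local system on $\mathbb C\setminus\Theta$, and we identify them locally. For $\gamma\in\mathcal V$ the function

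$$I(\gamma)(w)=\int_\gamma e^{-r}F(r,w)\,dr$$

is holomorphic.

*Lemma 2.* There is an absolute constant $C_1$ with the following property. Suppose that $T=I(\gamma_*)$ and each of its derivatives are $O(|w|^{-N})$ along a ray to infinity, with $N>m^{C_1}$. Then $|T(w)|\le\exp(-|w|^a)$ far out on the ray, for some $a>0$.

We may assume that $T\not\equiv0$. A *row* is a functional

$$\gamma\mapsto\int_\gamma A\,e^{-r}\,\partial_w^jF\,dr,\qquad A\in\mathbb C[r,w,1/\Delta],\quad j\ge0 .$$

The row with $A=1$ gives the $j$th derivative of $I(\gamma)$. The use of determinants of rows follows the pattern of Shidlovskii's lemma; see Bertrand and Beukers (1985).

#### A.3.1. Local bases

Fix $w_0\in\Theta\cup\{\infty\}$. Put $\tau=1/|w-w_0|$, or $\tau=|w|$ if $w_0=\infty$. Bounding the roots by the coefficients and then using the discriminant gives, for large $\tau$,

$$|r_i|\le\tau^{m^{O(1)}},\qquad|r_i-r_j|\ge\tau^{-m^{O(1)}}\quad(i\neq j).$$

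The roots are Puiseux series. Every direction of approach to $w_0$ thus lies in a narrow sector on which the directions of all the $r_j-r_i$ stay away from some fixed $\vartheta\in(-\pi/4,\pi/4)$.

Let $\Gamma_i$ be the boundary of the neighbourhood of radius $\tau^{-m^{O(1)}}$ of the half-line $r_i+e^{\mathrm i\vartheta}[0,\infty)$. With a suitable exponent these half-strips are disjoint, and $\Lambda\le\tau^{m^{O(1)}}(1+|r-r_i|)^{m+1}$ on $\Gamma_i$.

The contours $\Gamma_i$, each with $n$ branches, give a basis $(e_b)$ of $\mathcal V$ on the sector. Put $\lambda_b=-\operatorname{Re}r_i$ if $e_b$ is carried by $\Gamma_i$. By inequality (1),

$$|I(e_b)^{(j)}|\le K\tau^{E_1}e^{\lambda_b}\quad(j\le m^2),\qquad E_1=m^{O(1)}.\tag{3}$$

Every other row satisfies the same bound with some finite exponent in place of $E_1$.

#### A.3.2. Full determinants

Let $\Xi$ be the determinant of $n\nu$ rows evaluated on a basis of $\mathcal V$. Continuation round a loop multiplies $\Xi$ by a constant that does not depend on the rows. The function $\chi=n\sum_ir_i$ is rational, and $\sum_b\lambda_b=-\operatorname{Re}\chi$.

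By Section A.3.1, $\Xi e^\chi$ has at most power growth in sectors covering a punctured neighbourhood of each $w_0$. It is therefore a rational function times a fixed product of powers of the $w-w_0$, $w_0\in\Theta$. Two consequences follow. The ratio of two such determinants is rational. Also, if $\Xi\not\equiv0$, then along every ray to $w_0$

$$|\Xi|\ge\tau^{-K}\exp\Big(\sum_b\lambda_b\Big)\qquad\text{for large }\tau.\tag{4}$$

#### A.3.3. The rows span the dual of $\mathcal V_w$

Fix $w\notin\Theta$ and contours $\Gamma_i$ bounding disjoint half-strips as above. Suppose that all rows vanish on $\gamma=\sum_i(\Gamma_i,F_i)$, and put

$$f(x)=\int_\gamma\frac{e^{-r}F}{r-x}\,dr,\qquad f_1(s)=\int_\gamma e^{-sr}F\,dr .$$

The Taylor coefficients of $f$ at $r_i$ are values of rows, so $f=0$ inside each half-strip. The Taylor coefficients of $f_1$ at 1 are also values of rows, so $f_1=0$ on $(0,\infty)$.

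For $x$ far to the left, $f(x)=\int_0^\infty e^{sx}f_1(1+s)\,ds=0$. Thus $f$ also vanishes on the connected exterior of the half-strips. Its jump across $\Gamma_i$ is $\pm2\pi\mathrm i\,e^{-r}F_i$. Every $F_i$ is therefore zero, and $\gamma=0$.

#### A.3.4. The Wronskian

Let $\mathcal K=\{\gamma:I(\gamma)\equiv0\}$ have codimension $n'$, and let $W\not\equiv0$ be the Wronskian of a basis of $I(\mathcal V)$. By Section A.3.3, the $n'$ rows that form $W$ can be completed to give a full determinant $\Xi\not\equiv0$. Those $n'$ rows vanish on $\mathcal K$. Up to a constant, therefore, $\Xi=W\,\Xi_{\mathcal K}$, where $\Xi_{\mathcal K}$ is the determinant of the added rows on $\mathcal K$.

Replacing the derivative of order $n'-1$ by that of order $n'$ gives the full determinant $W'\,\Xi_{\mathcal K}$. Hence $W'/W$ is rational, and

$$W=e^{\psi(w)}\prod_j(w-w_j)^{\beta_j}$$

with $\psi$ rational. If $w_j\notin\Theta$, then $\beta_j\ge0$, because $W$ is holomorphic there.

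Take a ray to $w_0\in\Theta\cup\{\infty\}$. Along it the $\lambda_b$ are real Puiseux series in $1/\tau$, and we number the basis so that they are eventually non-decreasing in $b$. Adding multiples of earlier basis vectors to later ones preserves the bounds in Section A.3.1. In this way we arrange that $\mathcal K$ is spanned by some of the $e_b$. Let $\lambda_*$ be the sum of $\lambda_b$ over the remaining indices. Then

$$|W|\le K\tau^{n'E_1}e^{\lambda_*},\qquad|\Xi_{\mathcal K}|\le\tau^K\exp\Big(\sum_b\lambda_b-\lambda_*\Big).\tag{5}$$

Together with inequality (4), these give $\log|W|-\lambda_*=O(\log\tau)$. Thus $\operatorname{Re}\psi-\lambda_*=O(\log\tau)$. This difference is a Puiseux series, so it is in fact bounded.

The first bound in (5) now gives $\operatorname{Re}\beta_j\ge-n'E_1$ for each $w_j\in\Theta$. Consequently

$$\sum_j\operatorname{Re}\beta_j\ge-|\Theta|\,n'E_1.\tag{6}$$

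Finally take the ray in the lemma. Let $b^*$ be the largest index with $e_b\notin\mathcal K$ that occurs in the expansion of $\gamma_*$. Then $|T|\le K\tau^{E_1}e^{\lambda_{b^*}}$, and $T$ may replace $I(e_{b^*})$ in the Wronskian.

Suppose that $\lambda_{b^*}$ is bounded below. The hypothesis on $T$ then improves the first bound in (5) by a factor $\tau^{-N}$, and so $\sum_j\operatorname{Re}\beta_j\le n'E_1-N$. With inequality (6) this gives $N\le(|\Theta|+1)n'E_1=m^{O(1)}$, which is false for a suitable $C_1$.

The Puiseux series $\lambda_{b^*}$ therefore tends to $-\infty$ like a positive power of $\tau$. This proves lemma 2. ∎

### A.4. Proposition 1

Let $N$ be the integer part of $\{J(2q)^d\}^{C_0}$, and put $T(w)=\int(w-y)^{-1}d\mu(y)$ for $\operatorname{Im}w>0$. By Stieltjes inversion it is enough to show that $T\equiv0$. The moment conditions give

$$T(w)=w^{-N-1}\int\frac{y^{N+1}}{w-y}\,d\mu(y).$$

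Thus $T$ and its derivatives are $O(|w|^{-N})$ on each ray in the upper half-plane.

#### A.4.1. Initial decay

Let $G$ now denote the sum over the $J$ pieces of the functions $G$ in Section A.2, and let $\Delta_G$ be the product of their polynomials. As $w\to\infty$, each root of $\Delta_G(\cdot,w)$ either has a finite limit or equals $b_iw^{a_i}\{1+o(1)\}$, with $b_i\ne0$ and $a_i$ a positive rational number.

Choose $c$ large, and in particular larger than $c_0$ and the moduli of the finite limits. Choose $\theta\in(0,\pi)$ and $\delta>0$ such that

$$\operatorname{dist}(\arg b_i+a_i\theta,\ 2\pi\mathbb Z)>2\delta\qquad\text{for all }i.\tag{7}$$

For $w=te^{\mathrm i\theta}$ with $t$ large, no root then lies on $[c,\infty)$.

Let $F$ be the sum of the functions $F$ in Section A.2 for this $c$. The identity $e^{-Q}=\int_Q^\infty e^{-r}dr$ and Cauchy's formula give

$$T(w)=T_0(w)+\int_c^\infty e^{-r}G(r,w)\,dr,$$

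$$T_0(w)=\sum_j\int_{D_j\cap\{Q_j<c\}}\frac{h_j(e^{-Q_j}-e^{-c})}{w-P_j}\,du=\frac1{2\pi\mathrm i}\oint e^{-r}F(r,w)\,dr .$$

The first expression for $T_0$ shows that it is holomorphic and bounded for all large complex $w$.

Up to sign, the integral over $[c,\infty)$ equals $(2\pi\mathrm i)^{-1}\int e^{-r}G\log(r-c)\,dr$ along a thin loop round that half-line. Both loops can be chosen to avoid any finite set. Hence $T=I(\gamma_*)$ near a far point of the ray, and so along the ray, for the system obtained by adding the $2J$ systems of lemma 1 and adjoining $\log(r-c)$.

This system has size $J(2q)^{O(d)}$. For a suitable absolute constant $C_0$, lemma 2 shows that

$$a^*=\sup\{a>0:|T(te^{\mathrm i\theta})|\le\exp(-t^a)\text{ for all large }t\}$$

exists in $(0,\infty]$. We show that $a^*=\infty$. The idea is that of the relative Watson lemma of Malgrange and Ramis (1992), but we argue directly.

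#### A.4.2. An estimate on a sector

For $R'\ge R$ consider, on the Riemann surface of the logarithm, the region

$$\Omega=\{te^{\mathrm i(\theta+\varphi)}:R/2\le t\le2R',\ |\varphi|\le\varphi_0\}.$$

Let $f$ be holomorphic on $\Omega$ with $|f|\le1$. Suppose that $|f|\le e^{-V}$ on the segment $\varphi=0$, $R'/2\le t\le2R'$, where $V\ge0$. For $a_0>\pi/(2\varphi_0)$ we claim that

$$\log|f(Re^{\mathrm i\theta})|\le-\kappa V(R/R')^{a_0},\tag{8}$$

where $\kappa>0$ depends only on $\varphi_0$ and $a_0$.

The two-constants theorem and scale invariance give $\log|f|\le-\kappa_1V$ on the arc $t=R'$, $|\varphi|\le\pi/(2a_0)$. The harmonic function

$$v=\{t^{a_0}\cos(a_0\varphi)-(R/2)^{a_0}\}/R'^{\,a_0}$$

is at most 1 on this arc. It is at most 0 on the rest of the boundary of $\{R/2\le t\le R',\ |\varphi|\le\pi/(2a_0)\}$. The maximum principle for $\log|f|+\kappa_1Vv$ gives inequality (8).

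#### A.4.3. Improving the decay

Suppose that $a^*<\infty$. Put $\varphi_0=(\pi/2+\delta)/a^*$ and choose $a_0$ with $\pi/(2\varphi_0)<a_0<a^*$. Choose rational numbers $b$ and $\eta>0$ such that $(1+\eta)a^*<b$, and such that $b<a_i$ whenever $a_i>a^*$. For large $R$ put $R'=R^{1+\eta}$ and

$$T_R(w)=T_0(w)+\int_c^{R^b}e^{-r}G(r,w)\,dr .$$

Since $G$ grows at most polynomially in $r$, we have $|T-T_R|\le\exp(-R^b/2)$ on the part of the ray that lies in $\Omega$.

We continue $T_R$ to $\Omega$ by moving the path of integration. For each value $\alpha\le a^*$ among the $a_i$, the roots with $a_i=\alpha$ lie inside an annulus $t^\alpha/K<|r|<Kt^\alpha$. These annuli are disjoint and contained in $c<|r|<R^b$. Every other root has modulus less than $c$ or greater than $R^b$.

Let the path follow the real axis from $c$ to $R^b$, except across the annuli. It crosses the annulus for $\alpha$ radially, at the angle in $[-\pi/2,\pi/2]$ nearest to $\alpha\varphi$. It uses the boundary circles to leave and rejoin the axis.

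The crossing angle differs from $\alpha\varphi$ by at most $\delta$. The roots in that annulus have arguments $\arg b_i+\alpha(\theta+\varphi)+o(1)$, so by condition (7) the path misses them. The path varies continuously with $w$ and is the real segment when $\varphi=0$. It therefore gives a holomorphic continuation of $T_R$ to $\Omega$.

The paths lie in $\operatorname{Re}r\ge0$ and have length $O(R^b)$. Because all the exponents are rational, they form a semialgebraic family. For fixed $R$ this family is compact and avoids $\{\Delta_G=0\}$, so (F1) bounds the corresponding $\Lambda$ by a power of $R$. Condition (ii) now gives $|T_R|\le R^K$ on $\Omega$.

Fix $a\in(a_0,a^*)$. On the segment $\varphi=0$, $R'/2\le t\le2R'$, we have $|T_R|\le2\exp\{-(R'/2)^a\}$. Inequality (8), applied to $T_R/R^K$, gives

$$\log|T_R(Re^{\mathrm i\theta})|\le K\log R-R^{\,a+\eta(a-a_0)}/K .$$

For $a$ close to $a^*$, both $a+\eta(a-a_0)$ and $b$ exceed $a^*$. This contradicts the definition of $a^*$, so $a^*=\infty$.

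Now take $\varphi_0$ so small that $\Omega$ lies in the upper half-plane, and fix $R\ge1$. Then $T$ is bounded on $\Omega$, uniformly in $R'$. Apply inequality (8) to a constant multiple of $T$, with $V=(R'/2)^a$ and $a>a_0$, and let $R'\to\infty$. This gives $T(Re^{\mathrm i\theta})=0$ for every $R\ge1$. Hence $T\equiv0$. ∎

### A.5. Proposition 2

We prove part (b) first. A vector orthogonal to the span of $E(\mathbf H|Y)$ is orthogonal to every $E(Y^i\mathbf H)$.

Conversely, let $\mathbf v^{\rm T}E(Y^i\mathbf H)=0$ for $i=1,\dots,k$. This also holds for $i=0$. By independence,

$$E(Y^i\mathbf H)=\sum_{j\le i}\binom ijE(e^{i-j})\,E(Y_0^j\mathbf H),$$

so induction gives $\mathbf v^{\rm T}E(Y_0^i\mathbf H)=0$ for $i\le k$.

The signed measure $A\mapsto E\{1(Y_0\in A)\,\mathbf v^{\rm T}\mathbf H\}$ has the form in proposition 1, with degree at most $2lq$. Since $\{J(4lq)^d\}^{C_0}\le N(J,lq,d)$, it is zero. Thus $\mathbf v^{\rm T}E(\mathbf H|Y_0,e)=\mathbf v^{\rm T}E(\mathbf H|Y_0)=0$, and hence $\mathbf v^{\rm T}E(\mathbf H|Y)=0$.

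For part (a), the assumptions give $E(\mathbf Z|Y_0,e,\boldsymbol\gamma^{\rm T}\mathbf Z)=\boldsymbol\gamma\boldsymbol\gamma^{\rm T}\mathbf Z$. Therefore $E(\mathbf Z|Y)=\boldsymbol\gamma E(\boldsymbol\gamma^{\rm T}\mathbf Z|Y)$ and $E(Y^i\mathbf Z)=\boldsymbol\gamma E(Y^i\boldsymbol\gamma^{\rm T}\mathbf Z)$. Apply part (b) with $\mathbf H=\boldsymbol\gamma^{\rm T}\mathbf Z$. ∎

### A.6. Proposition 3

#### A.6.1. Dependence on $J$

Let $J\ge2$ and let $Y$ be uniform on $\{0,\dots,J-1\}$. Given $Y=j$, let $Z$ be normal with mean $\varepsilon(-1)^j\binom{J-1}j$ and a common variance. Choose $\varepsilon>0$ and that variance so that $\operatorname{var}(Z)=1$.

The finite difference identity gives $E(Y^kZ)=0$ for $k\le J-2$, whereas $E(Z|Y)\ne0$. After adding unused normal latent variables, the pair has type $(J,q,d)$. Hence $k^*\ge J-1$.

#### A.6.2. Dependence on $q$ and $d$

Let $\mathbf Z=(z_1,\dots,z_d)^{\rm T}$ be standard normal, and put $b=\lfloor q/2\rfloor$. Let $\mathcal G$ be the span of the monomials $\prod_{i=2}^dz_i^{2j_i}$ with $\sum j_i\le b-2$. Its dimension is $n=\binom{b+d-3}{d-1}$. Put $P_0=\sum_{i=2}^da_iz_i^{2b}$. We first show that, for some real $a_2,\dots,a_d$, the map

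$$g\mapsto\big(E(gP_0^k)\big)_{k\ge0}\tag{9}$$

is injective on $\mathcal G$.

Consider the formal series $f_j(t)=\sum_kE(z_1^{2j+2bk})\,t^k/k!$ for $0\le j\le b-2$. The coefficient of $t^k$ in $t^if_j$, divided by that in $f_0$, is asymptotic to a positive constant times $k^{j-(b-1)i}$. These exponents are distinct, so the series $t^if_j$ are linearly independent. It follows that the products $\prod_if_{j_i}(a_i)$ are linearly independent over $\mathbb R[a_2,\dots,a_d]$.

For a monomial $g$, the number $E(gP_0^k)/k!$ is the part of degree $k$ of the corresponding product. If map (9) were non-injective for every real $a$, all its maximal minors would vanish identically. It would then have a non-zero kernel vector with polynomial entries in $a$. Summing over $k$ would contradict the independence just proved.

Fix a suitable $a$. For $g\in\mathcal G$ put $Y=P_0+z_1g$, a polynomial of degree at most $q$, and let $m_k(g)=E(z_1Y^k)$. Changing the sign of $z_1$ shows that $m_k$ is odd in $g$, and

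$$m_k(g)=kE(gP_0^{k-1})+O(\|g\|^3).$$

Finitely many coordinates of map (9) already form an injective map. Hence, for every sufficiently small $g\ne0$, some $m_k(g)$ is non-zero, and so $E(z_1|Y)\ne0$.

By the Borsuk–Ulam theorem, each sphere about 0 in $\mathcal G$ contains a point with $m_1=\dots=m_{n-1}=0$. For such a point on a small sphere, the first coordinate vector is orthogonal to $\mathcal S^{(n-1)}_{\rm cov}$ but not to $\mathcal S_{E(\mathbf Z|Y)}$. Thus $k^*\ge n$.

If $q\ge16d^2$, then

$$n\ge\Big(\frac{b+d-3}{d-1}\Big)^{d-1}\ge\Big(\frac q{4d}\Big)^{d-1}\ge q^{(d-1)/2}\ge q^{d/4}.$$

The upper bound is proposition 2(a) with $\boldsymbol\gamma=I$. ∎

### A.7. Proposition 4

Let $\boldsymbol\eta$ span a $k$th-moment DRS, and let $\pi_{\mathbf x}$ be the law of $Y$ given $\mathbf X=\mathbf x$. Given $\boldsymbol\eta^{\rm T}\mathbf X$, draw $\mathbf X'$ as a conditionally independent copy of $\mathbf X$.

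Almost surely the moments of $\pi_{\mathbf X}-\pi_{\mathbf X'}$ vanish up to order $k$. This measure has the form in proposition 1 with $2J$ pieces, and $\{2J(2q)^d\}^{C_0}\le N(J,q,d)$. Hence $\pi_{\mathbf X}=\pi_{\mathbf X'}$ almost surely.

For each Borel set $A$, the conditional variance of $\pi_{\mathbf X}(A)$ given $\boldsymbol\eta^{\rm T}\mathbf X$ is therefore 0. So $\boldsymbol\eta$ spans a DRS. Conversely every DRS is a $k$th-moment DRS, and the two collections of subspaces coincide. ∎
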